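\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\core}{\operatorname{core}}

\title{Mass localization by greedy colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gouic proposed to localize a probability measure on a Polish space by minimizing a function of the packing numbers over closed sets of given mass. He left open the computation of such sets and their rate of convergence. We solve both problems, up to a constant change of scale, for sizes that are averages of packing numbers over scales.

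The main result is a randomized density estimator, obtained in quadratic time by colouring $n$ independent observations greedily. At every level $\beta$, the expected excess mass of its level set is at least that of the best closed set minus $3\sqrt{L/(n\beta)}$, when the level set is measured by its covering numbers at $L$ quantiles of the scales. Nothing is assumed about the space or the measure. The rate is minimax for atomless weights on the scales. Passing from packing to covering numbers costs a factor $2$ in scale, which cannot be lowered in general. For sets of prescribed mass, we give a polynomial-time algorithm with a factor $8$ in scale, and dimension-free rates for this algorithm and for the exact empirical minimizer.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mu$ be a Borel probability measure on a Polish space $(E,d)$. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$, with empirical measure $\mu_n$, and look for small sets that carry much of the mass. If $\mu$ has a density on $\mathbb{R}^d$, its level sets answer this question at all masses at once. A general Polish space has no Lebesgue measure, and for random functions a density cannot usually be defined through small balls either \cite{DH}. Three lines of work bear on the problem.

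The first measures sets by their volume $\lambda$. One minimizes $\lambda(B)$ at a given mass, or maximizes the \textit{excess mass}
\[
\mu(B)-\beta\lambda(B)
\]
over a class of sets \cite{Hartigan,MS}. Rates are known when the class has small entropy \cite{Polonik,SN}. The article \cite{GSSV} gives approximation algorithms that compete with balls in high dimension. These results need both a reference measure and a restricted class.

The second counts balls of a single radius. On a finite metric space, this is the $k$-center problem with outliers. The optimal radius is approximated within a factor $3$ in \cite{CKMN}, and within the best possible factor $2$ in \cite{CGK}, by linear programming. The same factor $2$ governs what can be tested from a sample \cite{ADPR}. Sample compression transfers a union of $k$ balls from $\mu_n$ to $\mu$ with an error of order $\sqrt{k\log n/n}$; see \cite{Maurer} for bounds of this kind in metric spaces. However, the solutions for different values of $k$ need not be nested, and those for different radii discard different points.

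The third is due to Le Gouic \cite{LG}. It uses all scales together, by giving to a closed set $B$ a size
\[
\tau(B)=\Phi(\M(B,\cdot)),\qquad\text{for instance}\qquad \int_0^1\M(B,t)\,t\,dt,
\]
where $\M(B,t)$ is the packing number. All closed sets are allowed, and the dimension may be infinite. Under continuity conditions, \cite{LG} proves that the empirical minimizers are consistent for the Hausdorff distance, and presents them as an analogue of level sets. Its conclusion names two obstacles: computation over rich classes of sets, and the absence of a rate of convergence.

The purpose of this article is to remove both obstacles, and to determine how far the analogy with level sets holds.

\subsection{Definitions}

A set is \textbf{$t$-separated} if its distinct points are at distance greater than $t$. The \textbf{packing number} $\M(B,t)$ is the largest cardinality of a $t$-separated subset of $B$. The \textbf{covering number} $\N(B,t)$ is the least number of closed balls of $E$ of radius $t$ that cover $B$. Both may be infinite, and
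\begin{equation}\label{eq:MN}
\M(B,2t)\le\N(B,t)\le\M(B,t).
\end{equation}
We write $B^r=\{x;\ d(x,B)\le r\}$.

\begin{defn}[Size and excess mass]
Fix a probability measure $w$ on $(0,\infty)$ with bounded support. The \textbf{size} of $B$ and its size \textbf{dilated by} $a\ge1$ are
\[
\tau(B)=\int\M(B,t)\,w(dt),\qquad \tau_a(B)=\int\M(B,at)\,w(dt).
\]
With $B$ ranging over all closed sets, including the empty one, put
\[
\tau^\alpha=\inf\{\tau(B);\ \mu(B)\ge1-\alpha\},\qquad \Ex(\beta)=\sup_B\{\mu(B)-\beta\tau(B)\},
\]
for $0<\alpha<1$ and $\beta>0$. The same quantities for $\mu_n$ are denoted $\tau_n^\alpha$ and $\Ex_n(\beta)$.
\end{defn}

A finite sample says nothing about arbitrarily fine scales, so an estimator has to work at some resolution.

\begin{defn}[Size at finite resolution]
For an integer $L\ge1$, let $t_j=\inf\{t;\ w((0,t])\ge j/L\}$, for $1\le j\le L$. We call $t_1$ the \textbf{resolution} and put
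\[
\sigma_L(B)=\frac1L\sum_{j=1}^L\N(B,t_j).
\]
\end{defn}

Packing and covering numbers are nonincreasing in $t$. Writing $w$ as the image of the uniform law by its quantile function and using \eqref{eq:MN}, we get
\begin{equation}\label{eq:riemann}
\int_{(t_1,\infty)}\M(B,2t)\,w(dt)\le\sigma_L(B)\le\frac1L\sum_{j=1}^L\M(B,t_j)\le\tau(B).
\end{equation}
Thus $\sigma_L$ controls the part of $\tau_2$ that comes from scales above the resolution.

The letter $C$ denotes universal constants. In running times, arithmetic operations, distances, and evaluations of the distribution function or quantiles of $w$ have unit cost.

\subsection{Overview of the main result}

Consider first a single scale $r$. Colour the observations one after the other, giving each the first colour not yet used within distance $r$ of it. The first colour still available at a point $x$, divided by the number of observations coloured so far, turns out to behave as a density at $x$.

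Our main result, Theorem \ref{thm:main}, concerns a version $\hat f$ of this estimator with $L$ scales, a random stopping time and a random offset. For every Polish space, every $\mu$ and every $\beta>0$,
\[
\E\big[\mu(\hat f\ge\beta)-\beta\,\sigma_L(\{\hat f\ge\beta\})\big]\ \ge\ \Ex(\beta)-3\sqrt{\frac{L}{n\beta}}.
\]
One function, computed in time $O(n^2)$, therefore competes with all closed sets at all levels. For atomless $w$, the rate is optimal in $n$, $\beta$ and $L$, in the range $L/n\le\beta\le1/4$ (Proposition \ref{prop:minimax}).

The factor $2$ in \eqref{eq:riemann} is a threshold. With it, every measure has a function whose level sets are optimal at all levels, with no error term and no limit on the resolution (Theorem \ref{thm:levels}). With any smaller factor, nested optimal sets may not exist, no uniform rate holds, and the problem is NP-hard (Proposition \ref{prop:two}).

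Level sets may skip some masses, so we also treat a prescribed mass. Theorem \ref{thm:algo} computes a set of the required empirical mass whose size, dilated by $8$, is at most $1+\eta$ times the optimum. The time is polynomial for fixed $\eta$, and a quasi-polynomial version handles every monotone $\Phi$. Corollary \ref{cor:rate} gives a rate for this set and for the estimator of \cite{LG}.

\section{First properties}

\subsection{Existence of level sets}

\begin{thm}[Level sets]\label{thm:levels}
For every Borel probability measure $\mu$ on a Polish space, there is an upper semicontinuous function $f:E\to[0,1]$ such that, for all $\beta>0$,
\[
\mu(f\ge\beta)-\beta\,\tau_2(\{f\ge\beta\})\ge\Ex(\beta).
\]
In particular, every closed set $B$ with $\mu(B)\ge\mu(f\ge\beta)$ satisfies $\tau(B)\ge\tau_2(\{f\ge\beta\})$.
\end{thm}

When $\mu$ has finite support, the proof produces a true density $d\mu/d\lambda$, where $\lambda$ is the intensity of a random separated set. The choice of $\lambda$ is modelled on the lexicographically optimal base of a submodular function \cite{Fujishige}. Packing numbers are not submodular, and the factor $2$ compensates for this.

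\subsection{The factor two}

\begin{prop}[Sharpness of the dilation]\label{prop:two}
Let $w=\delta_1$ and $1\le a<2$.
\begin{enumerate}
\item[(i)] On some space with five points, Theorem \ref{thm:levels} fails if $\tau_2$ is replaced by $\tau_a$.
\item[(ii)] On some countable Polish space, for every $n$, every randomized estimator $\hat B$ satisfies
\[
\sup_\mu\Big\{\Ex(\tfrac12)-\E\big[\mu(\hat B)-\tfrac12\tau_a(\hat B)\big]\Big\}\ge\tfrac12 .
\]
\item[(iii)] Given a finite metric space with its uniform measure, it is NP-hard to find a set $A$ with $\mu(A)-\frac12\tau_a(A)\ge\Ex(\frac12)$.
\end{enumerate}
\end{prop}

The last two items adapt familiar obstructions from clustering \cite{ADPR,Gonzalez}.

\section{Rates of convergence and computation}

\subsection{The first-fit estimator}

\begin{defn}[First-fit density]\label{def:ff}
Each colour $h=1,2,\dots$ has $L$ bins $S_{h,1},\dots,S_{h,L}$, initially empty. A point $x$ \textbf{fits} in $S_{h,j}$ if $d(x,s)>t_j$ for all $s\in S_{h,j}$. For $i=1,\dots,n$ in turn:
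\begin{itemize}
\item for $x\in E$, let $g_i(x)$ be the first colour having a bin in which $x$ fits;
\item give $X_i$ the colour $c_i=g_i(X_i)$, and put it in the first bin of that colour in which it fits.
\end{itemize}
Draw $T$ uniformly in $(0,n)$ and $V$ uniformly in $(0,1)$, independently of each other and of the sample. The \textbf{first-fit density} $\hat f(x)$ is the unique $\beta\ge0$ such that
\[
g_{\lceil T\rceil}(x)-1=T\,\frac{\beta}{L}+V\sqrt{\frac{n\beta}{L}} .
\]
\end{defn}

Each stored point can block only its own bin. Hence $g_i(x)$ is found in time $O(n)$, and the colouring takes time $O(n^2)$. The level sets of $\hat f$ are finite intersections of finite unions of closed balls.

\begin{thm}[Main result]\label{thm:main}
For every Polish space, every $\mu$, all $n,L\ge1$ and all $\beta>0$,
\[
\E\big[\mu(\hat f\ge\beta)-\beta\,\sigma_L(\{\hat f\ge\beta\})\big]\ge\Ex(\beta)-3\sqrt{\frac{L}{n\beta}} .
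\]
The expectation is over the sample, $T$ and $V$. In particular, every closed set $B$ with $\mu(B)\ge\E\mu(\hat f\ge\beta)+3\sqrt{L/(n\beta)}$ satisfies $\tau(B)\ge\E\sigma_L(\{\hat f\ge\beta\})$.
\end{thm}

The proof rests on an inequality valid for every sequence of points (Lemma \ref{lem:seq}). Independence is used only to turn it into a statement about $\mu$, by the usual device of stopping an online procedure at a random time.

At a given level, a second sample removes the randomization and the expectation.

\begin{cor}[High probability]\label{cor:hp}
Fix $\beta>0$ and $L\ge1$. From $2n$ independent observations, a deterministic polynomial-time algorithm computes a closed set $\hat B$ such that, for any $0<\delta<1$, with probability at least $1-\delta$,
\[
\mu(\hat B)-\beta\sigma_L(\hat B)\ge\Ex(\beta)-3\sqrt{\frac{L}{n\beta}}-C\sqrt{\frac{\log(2n/\delta)}{n}} .
\]
\end{cor}

\begin{prop}[Optimality of the rate]\label{prop:minimax}
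Suppose that $L=1$ or that $w$ has no atom, and let $L/n\le\beta\le1/4$. There is a finite metric space on which every randomized estimator $\hat B$ satisfies, for some $\mu$,
\[
\E\big[\mu(\hat B)-\beta\sigma_L(\hat B)\big]\le\Ex(\beta)-\frac1{64}\sqrt{\frac{L}{n\beta}} .
\]
\end{prop}

\begin{rem}[On the resolution]
When $L$ is of order $n\beta$, this lower bound is a constant. The limit on the resolution is therefore shared by all estimators.
\end{rem}

\subsection{Computation at a prescribed mass}

\begin{thm}[Approximate minimizers]\label{thm:algo}
Let $X=\{X_1,\dots,X_n\}$ consist of arbitrary points, with $n\ge2$, and let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] In time $n^{O(1/\eta)}$, one can compute $A\subset X$ with $\mu_n(A)\ge1-\alpha$ and $\tau_8(A)\le(1+\eta)\tau_n^\alpha$.
\item[(b)] In time $n^{O(\eta^{-4}\log^3n)}$, one can compute a list of pairs $(A,\kappa)$, where $A\subset X$ and $\kappa$ is a nonincreasing step function with $\M(A,8\,\cdot)\le\kappa$, having the following property. For every nonempty $B\subset X$, some pair satisfies
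\[
\mu_n(A)\ge\mu_n(B)\qquad\text{and}\qquad\kappa(t)\le(1+\eta)\M(B,t)\quad\text{for all }t>0.
\]
\end{enumerate}
\end{thm}

\begin{rem}[On general size functions]
Let $\Phi$ be any nondecreasing functional that we can evaluate. Minimizing $\Phi(\kappa)$ over the pairs with $\mu_n(A)\ge1-\alpha$ gives a set such that
\[
\Phi(\M(A,8\,\cdot))\le\min\{\Phi((1+\eta)\M(B,\cdot));\ \mu_n(B)\ge1-\alpha\}.
\]
\end{rem}

The difficulty is that the same points must be discarded at every scale. As in \cite{CGK}, we guess the coarsest part of the solution and build a tree from a fractional solution. We then round at all scales together, with a fair division theorem.

\subsection{Rate at a prescribed mass}

Empirical minimizers can be taken finite, so their $\mu$-mass is usually zero. The next result says how much they must be enlarged.

\begin{thm}[Uniform deviation]\label{thm:dev}
Let $0<\delta<1$. With probability at least $1-\delta$, for every closed set $A$ and every $r>0$ with $\M(A,r)<\infty$, there is a closed set $\tilde A\subset A^r$ such that
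\[
\mu(\tilde A)\ge\mu_n(A)-C\sqrt{\frac{\M(A,r)+\log(1/\delta)}{n}}
\]
and $\N(\tilde A,t)\le\M(A,t)$ for all $t\ge r$.
\end{thm}

\begin{rem}[On the missing logarithm]
General compression schemes lose a logarithmic factor \cite{HK}. Zou \cite{Zou} recently proved, by chaining, a Rademacher bound without logarithm for partial concept classes; see also \cite{AHMW}. The partial concepts equal to $1$ on $A$ and to $0$ outside $A^r$, with $\M(A,r)\le k$, have VC dimension at most $k$. So for a fixed $r$, the lower bound on $\mu(A^r)$ also follows from that work by symmetrization. Theorem \ref{thm:dev} adds uniformity in $r$ and the control of $\tilde A$ at all scales above $r$. We prove it directly.
\end{rem}

\begin{cor}[Rate for minimizers]\label{cor:rate}
Let $A_n$ be an exact minimizer for $\tau_n^\alpha$, with $a=1$ and $\eta=0$, or the set of Theorem \ref{thm:algo}(a), with $a=8$. Suppose that $\eps_n=\sqrt{\log(1/\delta)/(2n)}<\alpha$. With probability at least $1-2\delta$, we have $\tau_a(A_n)\le(1+\eta)\tau^{\alpha-\eps_n}$ and, for every $r$ with $w((0,r])>0$,
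\[
\mu(A_n^{ar})\ge1-\alpha-\frac{C}{\sqrt n}\left(\frac{\tau^{\alpha-\eps_n}}{w((0,r])}+\log\frac1\delta\right)^{1/2}.
\]
\end{cor}

\section{Examples}

\subsection{Power weights}

Let $w(dt)=st^{s-1}dt$ on $(0,1]$. The case $s=2$ is the example of \cite{LG}, up to normalization. Here $t_j=(j/L)^{1/s}$. With $L=\lceil n^{s/(s+2)}\rceil$ and $\beta$ fixed, the resolution and the error in Theorem \ref{thm:main} are both of order $n^{-1/(s+2)}$.

Suppose now that $\tau^{\alpha/2}<\infty$, and take $r=n^{-1/(s+2)}$ in Corollary \ref{cor:rate}. For large $n$, with any fixed confidence, the empirical minimizer $\hat B$ satisfies
\begin{equation}\label{eq:power}
\tau(\hat B)\le\tau^{\alpha-\eps}\qquad\text{and}\qquad\mu(\hat B^\eps)\ge1-\alpha-\eps
\end{equation}
with $\eps=O(n^{-1/(s+2)})$. The constant depends on $E$ and $\mu$ only through $\tau^{\alpha/2}$. For $s>1$, the exponent is optimal.

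\begin{prop}\label{prop:power}
Let $s>1$, $\alpha=1/4$ and $\eps=n^{-1/(s+2)}/200$. For $n$ large enough, there is a finite space with $\tau(E)\le5$ on which every estimator violates \eqref{eq:power} with probability at least $1/5$, for some $\mu$.
\end{prop}

\subsection{A single scale}

For $w=\delta_r$ and $L=1$, Definition \ref{def:ff} is the ordinary greedy colouring of the graph joining observations at distance at most $r$. Theorem \ref{thm:main} gives a nested family of solutions to the $k$-center problem with outliers, in the form where each ball has a price $\beta$. The expected error is at most $3/\sqrt{n\beta}$. If all nonzero distances exceed $r$, then $g_i(x)-1$ is the number of earlier occurrences of $x$, and $\hat f$ is a perturbed empirical frequency.

\subsection{Wiener measure}

Let $\mu$ be the Wiener measure on $C([0,1])$, and let $w((0,t])=\exp(1-t^{-s})$ on $(0,1]$, with $s>2$. Take $\gamma\in(1/s,1/2)$. Balls of the $\gamma$-H\"older norm satisfy $\log\M(B,t)=O(t^{-1/\gamma})$ \cite{KT}, so they have finite size. Their mass tends to one as their radius grows, so $\tau^\alpha$ is finite for every $\alpha$. The level sets of Theorem \ref{thm:levels} are then compact sets of paths, whose mass tends to one as $\beta\to0$. With $L=\lceil\sqrt n\,\rceil$ and $\beta$ fixed, Theorem \ref{thm:main} gives an error $O(n^{-1/4})$ at a resolution of order $(\log n)^{-1/s}$.

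\section{Proofs}

\subsection{The first-fit estimator}

Fix $\beta>0$ and put $b=\beta/L$ and $m=\sqrt{nb}$. For $h\ge1$, let
\[
G_{i,h}=\{g_i>h\},\qquad N_{i,h}=\#\{l<i;\ c_l=h\}.
\]
Just before step $i$, a point of $G_{i,h}$ fits in no bin of colour $h$. For every $j$, it is thus within $t_j$ of a point of $S_{h,j}$. Summing over $j$ gives
\begin{equation}\label{eq:cost}
\beta\sigma_L(G_{i,h})\le bN_{i,h}.
\end{equation}
Write $G$ and $N$ for these quantities at $i=\lceil T\rceil$ and $h=\lceil bT+mV\rceil$. Since $g_i$ takes integer values, $G=\{\hat f\ge\beta\}$.

The idea of the next lemma is the following. As time passes, the threshold $h$ climbs through the colours. An observation earns mass if it arrives above the threshold, and it costs size later, when the threshold crosses its colour. The two amounts cancel, except for the observations whose colour is never reached.

\begin{lem}\label{lem:seq}
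For every sequence $X_1,\dots,X_n$ in $E$, with the expectation taken over $T$ and $V$ only,
\[
\E\big[\mathbf 1_G(X_{\lceil T\rceil})-bN\big]\ge\Ex_n(\beta)-3/m .
\]
\end{lem}

\begin{proof}
Let $F$ be the distribution function of $mV$. It is nondecreasing and $1/m$-Lipschitz. When $\lceil T\rceil=l$, we have $X_l\in G$ exactly when $bT+mV\le c_l-1$. Hence
\[
n\,\E\mathbf 1_G(X_{\lceil T\rceil})=\sum_{l=1}^n\int_{l-1}^lF(c_l-1-bu)\,du\ \ge\ \sum_{l=1}^nF(c_l-1-bl).
\]
The index $l$ is counted in $N$ exactly when $T>l$ and $c_l-1<bT+mV\le c_l$. Hence
\begin{align*}
nb\,\E N&=\sum_{l=1}^nb\int_l^n\big[F(c_l-bu)-F(c_l-1-bu)\big]du\\
&=\sum_{l=1}^n\left[\int_{c_l-1-bl}^{c_l-bl}F-\int_{c_l-1-bn}^{c_l-bn}F\right]\\
&\le\sum_{l=1}^n\big[F(c_l-bl)-F(c_l-1-bn)\big].
\end{align*}
Let $R$ be the left side of the lemma. Subtracting the two bounds and using the Lipschitz property,
\[
nR\ge\sum_{l=1}^nF(c_l-1-bn)-\frac nm=\E\,\#\{l;\ c_l>\lceil bn+mV\rceil\}-\frac nm .
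\]
In particular, $R\ge-1/m$. This proves the lemma when $m<1$, since $\Ex_n(\beta)\le1$. It also settles the comparison with sets $B$ such that $\beta\tau(B)>1$, whose excess mass is negative.

Let now $m\ge1$ and $\beta\tau(B)\le1$. Each bin $S_{h,j}$ is $t_j$-separated. By \eqref{eq:riemann}, each colour is therefore given to at most $L\tau(B)$ indices $l$ with $X_l\in B$. It follows that
\[
\#\{l;\ c_l>h\}\ge n\mu_n(B)-hL\tau(B)\qquad\text{for all }h\ge1.
\]
We have $\E\lceil bn+mV\rceil\le bn+m/2+1$ and $L\tau(B)/n\le1/m^2$. So
\[
R\ge\mu_n(B)-\beta\tau(B)-\frac{m/2+1}{m^2}-\frac1m\ge\mu_n(B)-\beta\tau(B)-\frac3m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $T$ and $V$, the set $G$ depends only on the observations before $X_{\lceil T\rceil}$. Thus $\E\mathbf 1_G(X_{\lceil T\rceil})=\E\mu(G)$. Also $\E\Ex_n(\beta)\ge\Ex(\beta)$, because $\E\mu_n(B)=\mu(B)$ for every closed $B$. Take expectations in Lemma \ref{lem:seq} and use \eqref{eq:cost}. The last assertion follows from $\Ex(\beta)\ge\mu(B)-\beta\tau(B)$.
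\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hp}]
Colour the first $n$ observations, and let $\mu_n'$ be the empirical measure of the others. Output the set $G_{i,h}$ that maximizes $\mu_n'(G_{i,h})-bN_{i,h}$ over $1\le i,h\le n$. Larger values of $h$ bring nothing new, since $G_{i,h}=\emptyset$ and $N_{i,h}=0$ for $h\ge n$.

Fix a closed set $B$ with $\mu(B)-\beta\tau(B)\ge\Ex(\beta)-n^{-1/2}$. Let $p_l(x)$ be the probability that $x\in G$, given the sample and $\lceil T\rceil=l$. This function depends only on $X_1,\dots,X_{l-1}$. So the variables
\[
(p_l-\mathbf 1_B)(X_l)-\int(p_l-\mathbf 1_B)\,d\mu
\]
are bounded martingale differences. By Azuma's inequality and Lemma \ref{lem:seq}, with probability at least $1-\delta/2$, the average of $\mu(G)-bN$ over $(T,V)$ is at least
\[
\Ex(\beta)-3/m-C\sqrt{\log(2/\delta)/n}.
\]
Some pair $(i,h)$ does as well as the average. By Hoeffding's inequality, with probability at least $1-\delta/2$, the measures $\mu_n'$ and $\mu$ differ by at most $C\sqrt{\log(2n/\delta)/n}$ on all $n^2$ candidates. We conclude with \eqref{eq:cost}.
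\end{proof}

\subsection{Level sets}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
\textit{Finite support.} Suppose that $\mu$ has finite support $X$. Split $(0,\infty)$ into finitely many intervals on which the family of $t$-separated subsets of $X$ does not change. For each interval, choose a probability distribution on this family, and call it $\pi_t$ for $t$ in the interval. Define a measure $\lambda$ and a function $g$ on $X$ by
\[
\lambda(\{x\})=\int\pi_t(\{S;\ x\in S\})\,w(dt),\qquad g(x)=\frac{\lambda(\{x\})}{\mu(\{x\})}.
\]
Then $\lambda(B)\le\tau(B)$ for every $B$. By compactness, we can choose the distributions so that the list of values of $g$, sorted increasingly, is lexicographically maximal.

Let $t$ lie in an interval of positive weight, and let $\pi_t(S)>0$. We claim that every $x\in X$ is within distance $t$ of some $s\in S$ with $g(s)\le g(x)$. Suppose that $x$ is not; in particular, $x\notin S$. Move a little probability from $S$ to the separated set
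\[
\{x\}\cup\{s\in S;\ d(s,x)>t\}.
\]
This increases $g(x)$. The only values that decrease were larger than $g(x)$, and they remain so if the change is small. This contradicts maximality.

By the claim, $\Lambda=\{g\le1/\beta\}$ is covered by the balls of radius $t$ centred on $S\cap\Lambda$. Averaging over $S$ and $t$ gives $\tau_2(\Lambda)\le\lambda(\Lambda)$. Moreover, $\Lambda$ maximizes the signed measure $\mu-\beta\lambda$. So for every $B$,
\[
\mu(\Lambda)-\beta\tau_2(\Lambda)\ge\mu(\Lambda)-\beta\lambda(\Lambda)\ge\mu(B)-\beta\lambda(B)\ge\mu(B)-\beta\tau(B).
\]
These sets decrease as $\beta$ increases.

\textit{General case.} Take a countable family of closed sets that approaches the supremum $\Ex(q)$ for each rational $q>0$. Fix a realization of the empirical measures that converges to $\mu$, both weakly and on each of these sets. Then $\liminf_n\Ex_n(q)\ge\Ex(q)$.

Let $\Lambda_q^n$ be the sets just constructed for $\mu_n$. By tightness and a diagonal argument, along a subsequence, the restriction of $\mu_n$ to $\Lambda^n_q$ converges weakly to a measure $\nu_q\le\mu$, for every rational $q$. The measures $\nu_q$ decrease with $q$, and so do their supports $\Lambda_q$. Along the subsequence,
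\[
\mu(\Lambda_q)\ge\nu_q(E)=\lim_n\mu_n(\Lambda_q^n).
\]
We now use the semicontinuity argument of \cite{LG}. Every open ball centred in $\Lambda_q$ meets $\Lambda_q^n$ for large $n$, and separation of a finite set is an open condition. Hence $\M(\Lambda_q,t)\le\liminf_n\M(\Lambda_q^n,t)$ for all $t$. Fatou's lemma then gives
\[
\mu(\Lambda_q)-q\,\tau_2(\Lambda_q)\ge\Ex(q).
\]
Since $\Ex(q)\ge0$ and nonempty sets have size at least one, $\Lambda_q$ is empty for $q>1$.

Put $f(x)=\sup\{q;\ x\in\Lambda_q\}$, with $\sup\emptyset=0$. The set $\{f\ge\beta\}=\bigcap_{q<\beta}\Lambda_q$ is closed. For rational $q<\beta$,
\[
\mu(\Lambda_q)-q\,\tau_2(\{f\ge\beta\})\ge\Ex(q)\ge\Ex(\beta).
\]
It remains to let $q$ increase to $\beta$.
\end{proof}

\subsection{Uniform deviation}

We use the farthest-point traversal of Gonzalez \cite{Gonzalez}. Fix $k\ge1$ and a nonempty set of indices $I\subset\{1,\dots,n\}$, and write $X_I=\{X_i;\ i\in I\}$. Let $i_1=\min I$. For $l=1,\dots,k$, let $i_{l+1}$ be the smallest $i\in I$ that maximizes $d(X_i,\{X_{i_1},\dots,X_{i_l}\})$, and let $\rho_l$ be this maximum. The $\rho_l$ are nonincreasing. Put
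\[
\core(I)=\{i_1,\dots,i_{k+1}\},\qquad H(I)=\bigcap_{l=1}^k\{X_{i_1},\dots,X_{i_l}\}^{\rho_l}.
\]
Both sets are empty when $I$ is.

\begin{lem}\label{lem:hull}
\begin{enumerate}
\item[(i)] $X_I\subset H(I)$.
\item[(ii)] If $\core(I)\subset I'\subset I$, then $I'$ has the same traversal as $I$, and $H(I')=H(I)$.
\item[(iii)] If $t<\rho_k$, then $\M(X_I,t)>k$.
\item[(iv)] If $t\ge\rho_k$, let $\ell(t)$ be the first $l$ with $\rho_l\le t$. Then $H(I)$ is covered by $\ell(t)$ balls of radius $t$ centred in $X_I$, and $\ell(t)\le\M(X_I,t)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first two items follow from the construction. The last two hold because $X_{i_1},\dots,X_{i_{l+1}}$ are distinct and $t$-separated whenever $\rho_l>t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dev}]
Fix $k\ge1$, and put $K=k+1+\lceil\log(1/\delta)\rceil$ and $\eps=\sqrt{K/n}$. We show that, outside an event of probability at most $9e^{-3K}$, every $I\subset\{1,\dots,n\}$ has a subset $I'$ with
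\begin{equation}\label{eq:goal}
\mu(H(I'))\ge|I|/n-C\eps .
\end{equation}
The exceptional probabilities sum over $k$ to less than $\delta$. The theorem follows for nonempty $A$ by taking $k=\M(A,r)$, $I=\{i;\ X_i\in A\}$ and $\tilde A=H(I')$. Indeed, if $I'\neq\emptyset$, Lemma \ref{lem:hull}(iii) gives $\rho_k\le r$ for its traversal, so (iv) applies to all $t\ge r$.

We may assume that $K\le n$. Order the indices by a uniform random permutation, independent of the sample. Let $T_j$ consist of the first $\min(n,4^{j+1}K)$ indices, and let $J\ge0$ be the first $j$ for which $T_j$ contains all of them. Then $\eps\le2^{-J}$.

\textit{Step 1: deviations on differences.} Put $\gamma_j=16(j+1)\eps^2$. Consider the sets $D=H(P)\setminus H(P')$, where $P,P'\subset T_j$ have at most $k+1$ elements. The number of pairs $(P,P')$ is at most
\[
(e\,4^{j+1})^{2K}\le e^{5K(j+1)}.
\]
Given the permutation and the observations indexed by $P\cup P'$, the set $D$ is fixed and the other observations are i.i.d. Apply Bernstein's inequality to them, and bound the contribution of $P\cup P'$ by $2K/n$. With probability at least $1-2e^{-8K(j+1)}$,
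\[
|\mu_n(D)-\mu(D)|\le\sqrt{\mu(D)\gamma_j}+\gamma_j .
\]
This implies $\sqrt{\mu(D)}\le\sqrt{\mu_n(D)}+2\sqrt{\gamma_j}$, and hence
\begin{equation}\label{eq:bern}
|\mu_n(D)-\mu(D)|\le\sqrt{\mu_n(D)\gamma_j}+3\gamma_j .
\end{equation}
The probability that \eqref{eq:bern} fails for some $j$ and $D$ is at most $2\sum_{j\ge0}e^{-3K(j+1)}\le\frac94e^{-3K}$. By Markov's inequality, outside a set of samples of probability at most $9e^{-3K}$, at least three quarters of the permutations satisfy all the inequalities \eqref{eq:bern}. Fix such a sample, and any $I$.

\textit{Step 2: approximation of $I$.} Let $H_j=H(I\cap T_j)$, and put
\[
u_j=\tfrac1n\#\{i\in I;\ X_i\notin H_j\},\qquad o_j=\tfrac1n\#\{i\notin I;\ X_i\in H_j\}.
\]
We bound $u_j$ by the standard sampling argument of \cite{GW}. For $j<J$, let $i$ be the index that follows $T_j$ in the permutation. If $i\in I$ and $X_i\notin H_j$, then Lemma \ref{lem:hull}(i) and (ii) force
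\[
i\in\core\big(I\cap(T_j\cup\{i\})\big).
\]
By exchangeability, this has probability at most $(k+1)/(|T_j|+1)\le4^{-j-1}$. All the indices counted by $u_j$ lie outside $T_j$, and $i$ is uniform outside $T_j$. So the mean of $u_j$ over permutations is at most $4^{-j-1}$. Also $u_J=0$.

Since $\sum_{j\ge0}2^j4^{-j-1}=1/2$, at least half of the permutations satisfy $u_j\le2^{-j}$ for all $j$. Choose one that also satisfies all of \eqref{eq:bern}.

\textit{Step 3: stopped chaining.} Let $l$ be the first $j$ with $o_j>2^{1-j}$, or $l=J$ if there is none. In both cases, $u_l\le o_l/2$. Put $H_{-1}=\emptyset$, $u_{-1}=|I|/n$ and $o_{-1}=0$. For $0\le j\le l$,
\begin{align*}
\mu_n(H_{j-1}\setminus H_j)&\le u_j+o_{j-1}\le5\cdot2^{-j},\\
\mu_n(H_j\setminus H_{j-1})&\le u_{j-1}+o_j\le5\cdot2^{-j}+o_l\mathbf 1_{j=l}.
\end{align*}
By Lemma \ref{lem:hull}(ii), inequality \eqref{eq:bern} applies to both differences at level $j$. Telescoping gives
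\[
\mu_n(H_l)-\mu(H_l)\le\sum_{j=0}^l\Big(2\sqrt{5\cdot2^{-j}\gamma_j}+6\gamma_j\Big)+\sqrt{o_l\gamma_l}\le C\eps+\frac{o_l}2 .
\]
Here we used $\sqrt{o_l\gamma_l}\le(o_l+\gamma_l)/2$, and $\gamma_j\le16(j+1)2^{-j}\eps$ for $j\le J$. Finally,
\[
\mu_n(H_l)=|I|/n-u_l+o_l\ge|I|/n+o_l/2,
\]
which proves \eqref{eq:goal} with $I'=I\cap T_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By Hoeffding's inequality, a fixed closed set with $\mu(B)\ge1-\alpha+\eps_n$ has $\mu_n(B)\ge1-\alpha$ with probability at least $1-\delta$. Thus $\mathbb P(\tau_n^\alpha\le z)\ge1-\delta$ for every $z>\tau^{\alpha-\eps_n}$, and hence also for $z=\tau^{\alpha-\eps_n}$. This gives the bound on the size. For the mass, apply Theorem \ref{thm:dev} at radius $ar$ and use $\M(A_n,ar)\,w((0,r])\le\tau_a(A_n)$.
\end{proof}

\subsection{Computation at a prescribed mass}

We need the theorem of Stromquist and Woodall \cite{SW}, in the following form: \textit{given $P$ finite atomless measures on an interval and $\theta\in[0,1]$, some union of at most $P$ subintervals carries the fraction $\theta$ of each of them.}

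Apply it repeatedly, gluing the remaining pieces together each time. For any weights $\theta_1,\dots,\theta_k\ge0$ of sum one, we obtain a partition $J_1,\dots,J_k$, made with at most $2P(k-1)$ cuts, such that $J_i$ carries the fraction $\theta_i$ of each measure.

\begin{lem}\label{lem:round}
Let $Y\subset X$, let $w_1,\dots,w_p$ be probability measures on $[0,\infty)$, let $M_1,\dots,M_p\ge0$, and let $m_0$ be a multiple of $1/n$. Put $Q=2(p+1)^2(p+2)$. Suppose that some unknown $B\subset Y$ satisfies $\mu_n(B)\ge m_0$ and $\int\M(B,t)\,w_q(dt)\le M_q$ for all $q$. Then one can find, in time $n^{O(Q)}$, a set $A\subset Y$ and a nonincreasing step function $\kappa$ such that
\[
\mu_n(A)\ge m_0,\qquad\M(A,8\,\cdot)\le\kappa,\qquad\int\kappa\,dw_q\le M_q+Q+1\quad\text{for all }q.
\]
\end{lem}

\begin{proof}
\textit{Step 1: a tree.} Given $y\in[0,1]^Y$, we build sets $S_j$ for $j\in\mathbb Z$. Let $S_j=Y$ when $2^j$ is below all nonzero distances. To obtain $S_j$ from $S_{j-1}$, scan $S_{j-1}$ in order of decreasing $y$. Keep a point if it is farther than $2^j$ from all those already kept. Otherwise, attach it to a point already kept within distance $2^j$. The sets $S_j$ change at most $n$ times.

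A \textit{cell} of level $j$ consists of a point of $S_j$ and all its descendants up to that level. This point maximizes $y$ on the cell, and it is within $2^{j+1}$ of every point of the cell. The cells form nested partitions of $Y$.

For $t>0$, use the level $j$ with $t\le2^j<2t$. For $t=0$, use the partition into singletons. Write $S(t)$ for the corresponding set $S_j$, and $\kappa(A,t)$ for the number of cells that meet $A$. Then $S(t)$ is $t$-separated, and the cells have diameter at most $8t$. Hence $\M(A,8t)\le\kappa(A,t)$.

\textit{Step 2: a fractional solution.} We look for a vector $y$ whose own tree satisfies
\begin{equation}\label{eq:frac}
\int y\,d\mu_n\ge m_0-\frac1{2n},\qquad\int\sum_{s\in S(t)}y(s)\,w_q(dt)\le M_q+1\quad\text{for all }q.
\end{equation}
Start from $y=0$. If the first condition fails, put $v(x)=\mu_n(\{x\})$. Otherwise, if the condition for some $q$ fails, put $v(x)=-w_q(\{t;\ x\in S(t)\})$. Since $|B\cap S(t)|\le\M(B,t)$, in both cases
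\[
\langle v,\mathbf 1_B-y\rangle\ge\frac1{2n}\qquad\text{and}\qquad|v|^2\le n.
\]
Replace $y$ by the projection of $y+v/(2n^2)$ onto $[0,1]^Y$. This decreases $|y-\mathbf 1_B|^2$ by at least $1/(4n^3)$. So \eqref{eq:frac} holds after at most $4n^4$ steps.

\textit{Step 3: rounding.} A cell meets $\{y>u\}$ exactly when its point in $S(t)$ belongs to $\{y>u\}$. Thus
\[
\int_0^1\kappa(\{y>u\},t)\,du=\sum_{s\in S(t)}y(s).
\]
By Carath\'eodory's theorem in $\mathbb R^{p+1}$, there are level sets $Y_1,\dots,Y_{p+2}$ of $y$, and weights $\theta_i\ge0$ of sum one, such that
\[
\sum_i\theta_i\mu_n(Y_i)\ge m_0-\frac1{2n},\qquad\sum_i\theta_i\int\kappa(Y_i,t)\,w_q(dt)\le M_q+1\quad\text{for all }q.
\]

Order $Y$ so that every cell is an interval, and represent its points $x$ by consecutive unit intervals $I_x$. Let $\nu_{i,0}$ spread the mass $\mu_n(\{x\})$ uniformly on $I_x$, for each $x\in Y_i$. Let $\nu_i^t$ spread a unit mass uniformly on each cell at scale $t$ that meets $Y_i$, and put $\nu_{i,q}=\int\nu_i^t\,w_q(dt)$.

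Apply the division theorem to the $(p+1)(p+2)$ measures $\nu_{i,q}$, with the weights $\theta_i$. It gives a partition $J_1,\dots,J_{p+2}$ with at most $Q$ cuts. Let $A$ be the set of points $x$ such that, for some $i$, we have $x\in Y_i$ and $I_x\cap J_i$ has positive length. Then
\[
\mu_n(A)\ge\sum_i\nu_{i,0}(J_i)=\sum_i\theta_i\mu_n(Y_i)\ge m_0-\frac1{2n}.
\]
Both $\mu_n(A)$ and $m_0$ are multiples of $1/n$, so $\mu_n(A)\ge m_0$.

A cell that meets $A$ and has no cut in its interior lies in a single $J_i$, up to its endpoints, and meets the corresponding $Y_i$. Therefore
\[
\kappa(A,t)\le Q+\sum_i\nu_i^t(J_i).
\]
Integrating against $w_q$ gives the required bound for $\kappa=\kappa(A,\cdot)$.

Finally, $A$ is a union of at most $Q+1$ sets, each the intersection of an interval of $Y$ with a level set of $y$. There are $n^{O(Q)}$ such unions, and we test them all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
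Take $p=1$ in case (a). In case (b), take the least $p$ with $(1+\eta/2)^p\ge n$. Let $Q$ be as in Lemma \ref{lem:round}, and put $k=\lceil2(Q+2)/\eta\rceil$.

Let $B\subset X$ be nonempty. In case (a), take it to be a minimizer; this is possible because intersecting a set with $X$ preserves its empirical mass and does not increase its size.

Guess $m_0=\mu_n(B)$ and the core of $\{i;\ X_i\in B\}$, by trying all $n^{O(k)}$ possibilities. By Lemma \ref{lem:hull}, the core determines a set $H\supset B$, a radius $\rho=\rho_k$ and a function $\ell$ such that
\[
\M(H,2t)\le\ell(t)\le\M(B,t)\quad\text{for }t\ge\rho,\qquad\M(B,t)>k\quad\text{for }t<\rho.
\]
Put $Y=X\cap H$. Any subset of $Y$ is already small enough at the scales $t\ge\rho$. At the other scales, an additive error $Q+2$ is at most $\frac\eta2\M(B,t)$.

(a) If $w((0,\rho))=0$, take $A=Y$ and $\kappa=n$. Otherwise, let $w_1$ be $w$ conditioned on $(0,\rho)$, and guess the integer $M_1=\lceil\int\M(B,t)\,w_1(dt)\rceil\le n$. Lemma \ref{lem:round} gives $A$ and $\kappa$ with
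\[
\int\kappa\,dw_1\le\int\M(B,t)\,w_1(dt)+Q+2\le(1+\eta)\int\M(B,t)\,w_1(dt).
\]

(b) For $1\le q\le p$, put $M_q=(1+\eta/2)^q$, and let $s_q$ be the least $t\ge0$ with $\M(B,t)\le M_q$. Each $s_q$ is zero or a distance between two observations, so all of them can be guessed in $n^{O(p)}$ trials. Apply Lemma \ref{lem:round} with $w_q=\delta_{s_q}$. For $t<\rho$, let $q$ be the first index with $\M(B,t)\le M_q$. Then $s_q\le t$ and $M_q\le(1+\eta/2)\M(B,t)$. Hence
\[
\kappa(t)\le\kappa(s_q)\le M_q+Q+1\le(1+\eta)\M(B,t).
\]

In both cases, replace $\kappa$ by $\ell$ on $[\rho,\infty)$, and then take the running minimum to make it nonincreasing. A guess is abandoned if the procedure of Lemma \ref{lem:round} does not succeed within its time bound. Every pair produced satisfies $\M(A,8\,\cdot)\le\kappa$, even if the guess was wrong. This proves (b). For (a), return the pair with $\mu_n(A)\ge1-\alpha$ that minimizes $\int\kappa\,dw$. The total time is $n^{O(k+p+Q)}$, which gives the stated bounds.
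\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Make a graph into a metric space by putting adjacent vertices at distance $1$, and other distinct vertices at distance $2$. Then $\tau(B)=\tau_a(B)$ is the independence number of $B$.

(i) Take a path $x_1x_2x_3x_4$, and a vertex $x_5$ adjacent to $x_2$ and $x_3$ only. Give $x_1,\dots,x_5$ the masses $2,3,3,2,1$, divided by $11$. The largest masses of sets of size $1$, $2$ and $3$ are $7/11$, $10/11$ and $1$. For $\beta=5/11$, the only maximizer of the excess mass is $\{x_2,x_3,x_5\}$. For $\beta=2/11$, it is $\{x_1,x_2,x_3,x_4\}$. These sets are not nested.

(ii) On $\mathbb N\times\{0,1\}$, let the only nonadjacent pairs be the $\{(i,0),(i,1)\}$. Let $\mu$ be uniform on $\{(i,\theta_i);\ 1\le i\le k\}$, where the $\theta_i$ are independent fair bits. Its support has size one, so $\Ex(\frac12)=\frac12$. If $\hat B$ is empty or contains a nonadjacent pair, its excess mass is at most zero. Otherwise, its size is one, and the conditional mean of its mass given the sample is at most $\frac12+n/k$. Let $k$ tend to infinity.

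(iii) A set has positive excess mass at level $\frac12$ exactly when it is a clique containing more than half of the vertices. Deciding whether such a clique exists is NP-complete.
\end{proof}

The last two proofs use Assouad's method \cite{Tsybakov} on a common family. Take a point $o$ and $k$ pairs of points, with all nonzero distances equal to $\rho$. Let $1/n\le b\le1/(4k)$ and $\gamma=1/(4\sqrt{nb})$. In each pair, choose at random a \textit{heavy} point of mass $b(1+\gamma)$. The other is \textit{light}, of mass $b(1-\gamma)$. The point $o$ gets the remaining mass, which is at least $1/2$.

Exchanging the two points of one pair gives a measure at Kullback divergence
\[
2b\gamma\log\frac{1+\gamma}{1-\gamma}\le6b\gamma^2
\]
from the original. By Pinsker's inequality, the laws of the two samples are within $\sqrt3/4$ in total variation. Let $D$ be the number of heavy points in an estimator $\hat B$, minus its number of light points. Summing over the pairs,
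\begin{equation}\label{eq:assouad}
\E D\le k\sqrt3/4 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
Take $b=\beta/L$ and $k=\lfloor1/(4b)\rfloor$, so that $kb\ge1/8$. The hypothesis gives $w((0,t_1])=1/L$. For $\rho$ slightly larger than $t_1$, every nonempty set $A$ thus satisfies
\[
\sigma_L(A)=1+(|A|-1)/L,
\]
and $\tau(A)$ tends to the same value as $\rho$ decreases to $t_1$.

Adding $o$ to a set cannot lower its excess mass, so we may assume that $o\in\hat B$. Then
\[
\mu(\hat B)-\beta\sigma_L(\hat B)=\mu(\{o\})-\beta+b\gamma D.
\]
Compare with the set formed by $o$ and the heavy points. By \eqref{eq:assouad}, the mean loss is at least $kb\gamma(1-\sqrt3/4)$, minus a term that vanishes as $\rho$ decreases to $t_1$. For $\rho$ close enough to $t_1$, it therefore exceeds $\gamma/16=\frac1{64}\sqrt{L/(n\beta)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
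Take $\rho=n^{-1/(s+2)}$, $k=\lceil\rho^{-s}\rceil$ and $b=1/(4k)$. Then $\mu(\{o\})=1/2$, and a nonempty set has size $1+(|A|-1)\rho^s\le5$. Also $\gamma=\frac12\sqrt{k/n}\ge100\eps$. As $n$ grows, $\gamma\to0$, and $k\gamma\to\infty$ because $s>1$.

Suppose that \eqref{eq:power} holds. Since $\eps<\rho$, we have $\hat B^\eps=\hat B$. So $\hat B$ contains $o$, together with other points of total mass at least $\frac14-\eps$. Let $k'$ be their number. Comparing $\hat B$ with a set made of $o$ and heavy points, the constraint on the size gives
\[
bk'\le\frac{1/4+\eps}{1+\gamma}+b .
\]
These $k'$ points have mass $bk'+b\gamma D$. Hence, for large $n$,
\[
\frac Dk\ge\frac1{1+\gamma}-\frac{8\eps}\gamma-\frac1{k\gamma}\ge0.9 .
\]
We always have $D\ge-k$. By \eqref{eq:assouad}, the probability of \eqref{eq:power}, averaged over $\mu$, is then at most $(1+\sqrt3/4)/1.9<4/5$.
\end{proof}

\section{Conclusion}

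For sizes that average packing numbers, a factor $2$ in scale is enough to give every measure on a Polish space optimal level sets. Greedy colouring matches the best excess mass in expectation, down to a chosen resolution, in quadratic time and at a rate that does not depend on the space. No smaller factor works in general.

Some questions remain. The first-fit guarantee is an expectation at each level, and the sets of Corollary \ref{cor:hp} need not be nested. We do not know an efficient estimator with the factor $2$ that is nested and attains the optimal rate at all levels on a single event of high probability. We also do not know whether the factor $8$ in Theorem \ref{thm:algo} can be lowered to $2$, or whether its part (b) can be done in polynomial time. Finally, our rates concern mass and size. A rate for the Hausdorff distance to an exact minimizer would need an assumption that rules out near ties.

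\begin{thebibliography}{99}

\bibitem{ADPR} N. Alon, S. Dar, M. Parnas and D. Ron. Testing of clustering. \textit{SIAM J. Discrete Math.} 16, 2003.

\bibitem{AHMW} N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem{CGK} D. Chakrabarty, P. Goyal and R. Krishnaswamy. The non-uniform $k$-center problem. \textit{ICALP}, 2016. arXiv:1605.03692.

\bibitem{CKMN} M. Charikar, S. Khuller, D. Mount and G. Narasimhan. Algorithms for facility location problems with outliers. \textit{SODA}, 2001.

\bibitem{DH} A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. \textit{Ann. Statist.} 38, 2010.

\bibitem{Fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \textit{Math. Oper. Res.} 5, 1980.

\bibitem{GSSV} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

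\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \textit{Discrete Comput. Geom.} 25, 2001.

\bibitem{Gonzalez} T. Gonzalez. Clustering to minimize the maximum intercluster distance. \textit{Theoret. Comput. Sci.} 38, 1985.

\bibitem{HK} S. Hanneke and A. Kontorovich. A new lower bound for agnostic learning with sample compression schemes. arXiv:1805.08140, 2018.

\bibitem{Hartigan} J. Hartigan. Estimation of a convex density contour in two dimensions. \textit{J. Amer. Statist. Assoc.} 82, 1987.

\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \textit{Amer. Math. Soc. Transl.} (2) 17, 1961.

\bibitem{LG} T. Le Gouic. Mass localization. arXiv:1506.04136, 2015.

\bibitem{Maurer} A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

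\bibitem{MS} D. M\"uller and G. Sawitzki. Excess mass estimates and tests for multimodality. \textit{J. Amer. Statist. Assoc.} 86, 1991.

\bibitem{Polonik} W. Polonik. Minimum volume sets and generalized quantile processes. \textit{Stochastic Process. Appl.} 69, 1997.

\bibitem{SN} C. Scott and R. Nowak. Learning minimum volume sets. \textit{J. Mach. Learn. Res.} 7, 2006.

\bibitem{SW} W. Stromquist and D. Woodall. Sets on which several measures agree. \textit{J. Math. Anal. Appl.} 108, 1985.

\bibitem{Tsybakov} A. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

\end{thebibliography}

\end{document}
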